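# DRAT: Leveraging Adverse Folds to Certify Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Error guarantees for a black-box learning algorithm come from (i) a holdout set, where $m$ withheld examples buy precision $m^{-1/2}$; or (ii) cross-validation, which reuses all $n$ examples but has been known to beat that rate only under assumptions on the algorithm. Langford's cross-validation problem (COLT 2005) asks what can be certified from independence alone. We answer it by perturbing the training set against the learner. We repeatedly drop an example, favoring those that the learner predicts well, then retrain and track the leave-one-out error. After $m$ rounds, the tracked error plus $2\log(1/\delta)/m$ bounds the risk of a mixture of the retrained models, for every algorithm and every distribution. The bound is tight whenever leave-one-out happens to be accurate. For stable algorithms, withholding about $\sqrt n$ examples gives the precision of a test set of size $n$. We prove that this rate is optimal. We also determine what ordinary $K$-fold cross-validation can certify: even if all folds return the same classifier, it gains at most a factor of order $\sqrt{\log K}$ over a single fold.

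## 1 Introduction

There are two standard ways to assess a learning algorithm that one cannot analyze. The first withholds $m$ of the $n$ examples and tests on them. This gives a confidence bound that needs only independent samples and has width of order $m^{-1/2}$. The second is cross-validation, which rotates the withheld set so that every example is tested.

Each has a cost. A holdout set must contain a constant fraction of the data to reach width $n^{-1/2}$. Cross-validation reaches that width for sufficiently stable algorithms (Rogers & Wagner, 1978; Bousquet & Elisseeff, 2002), but a black-box test of stability needs many times more data than the algorithm is trained on (Kim & Barber, 2023). Without such assumptions, the best rate known to us is that of Blum, Kalai & Langford (1999): cross-validation is at least as good as one of its folds.

Langford (2005) posed this gap as an open problem. Assuming only independent samples, can one derive from cross-validation a classifier with a small bound on its error? A guiding case in his discussion is that every fold returns the same classifier. One would then hope for the precision of a test set of size $n$.

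In this paper, we introduce Drop, Retrain And Track (DRAT). Its idea comes from the RATT method of Garg, Balakrishnan, Kolter & Lipton (2021). RATT slightly worsens the training set by adding wrong labels, trains on the result, and reads a generalization bound off the learner's response. A learner that chases the perturbation receives a loose bound, and one that ignores it receives a tight bound. We also raise the share of examples that look mislabeled to the learner, but we do so by deleting examples that it predicts well. Deletion satisfies an exact change-of-measure identity, so validity needs no assumption on the algorithm.

The gain comes from the direction of the perturbation. Deleting $m$ random examples moves a model's error count by about $\sqrt m$ from its expected value. Deleting $m$ well-predicted examples moves it by order $m$, which exposes much smaller amounts of overfitting.

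We make Langford's question quantitative by requiring validity for all algorithms and measuring how far the bound exceeds the true error in his guiding case. At fixed confidence, the answer is as follows.

| At most $m$ examples withheld at a time | Excess of the bound |
|---|---|
| Holdout, or the bound of Blum et al. (1999) | $\Theta(m^{-1/2})$ |
| Best possible from $K$-fold cross-validation | $\Theta\big(1/m+(m\log K)^{-1/2}\big)$ |
| Best possible with any folds, attained by DRAT | $\Theta\big(1/m+n^{-1/2}\big)$ |

Thus the hoped-for bound is false for ordinary folds, and true for adaptively chosen folds of size $\sqrt n$. DRAT does not need the classifiers to coincide, only that leave-one-out be accurate. Some such condition is unavoidable, because we exhibit an algorithm for which no method beats the holdout rate.

DRAT costs more computation than a holdout set: it retrains $m^2$ times, which for $m=\sqrt n$ equals the cost of leave-one-out. Like the bound of Blum et al., it certifies a mixture of the retrained models. Unlabeled data transfers the guarantee to the classifier trained on the full sample.

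## 2 Preliminaries

A dataset $S=(z_1,\dots,z_n)\sim\mathcal D^n$ consists of i.i.d. examples $z=(x,y)$. We write $S^{-i}$ for $S$ with its $i$-th example deleted, and $S^{-B}$ when a set $B$ of indices is deleted. A training algorithm $\mathcal A$ maps datasets to models. It may be randomized, with fresh randomness in each call, and it may depend on the order of its input. All maps are assumed measurable, and logarithms are natural.

The loss $\ell(f,z)$ takes values in $[0,1]$, and the population error is $\mathcal E_{\mathcal D}(f)=\mathbb E_{z\sim\mathcal D}\,\ell(f,z)$. A *mixture* $\bar f$ predicts with model $f_t$ with probability $\omega_t$, so $\mathcal E_{\mathcal D}(\bar f)=\sum_t\omega_t\mathcal E_{\mathcal D}(f_t)$. For a convex loss, the averaged predictor does at least as well.

A *leave-$m$-out procedure* receives $S$ and may call $\mathcal A$ on datasets $S^{-B}$ with $|B|\le m$, adaptively and as often as it likes. It sees the returned models in full. It outputs a model or mixture $\bar f$ and a number $U$. The procedure is *$\delta$-valid* if
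$$\mathbb P\big(\mathcal E_{\mathcal D}(\bar f)>U\big)\le\delta\qquad\text{for every }\mathcal A\text{ and every }\mathcal D .$$
It uses *$K$ fixed folds* if its nonempty sets $B$ come from a list of $K$ sets chosen, possibly at random, independently of the data and the algorithm. Holdout, $K$-fold, leave-one-out and Monte Carlo cross-validation all use fixed folds.

## 3 Generalization Bound for DRAT with Any Algorithm

DRAT has a depth $1\le m<n$ and a batch size $b\ge1$. Set $S_0=S$. In round $t=1,\dots,m$, write $S_{t-1}=(z_1,\dots,z_k)$ with $k=n-t+1$, and do the following.

1. **Retrain.** Draw indices $i_1,\dots,i_b$ independently and uniformly from $\{1,\dots,k\}$. For each index $i$ drawn, compute $g_i=\mathcal A(S_{t-1}^{-i})$ and $\ell_i=\ell(g_i,z_i)$. Repeated indices share one model.
2. **Track.** Record $\widehat{\mathcal E}_t=\frac1b\sum_{j=1}^b\ell_{i_j}$.
3. **Drop.** Pick $j\in\{1,\dots,b\}$ with probability proportional to $2-\ell_{i_j}$. Set $S_t=S_{t-1}^{-i_j}$ and $f_t=g_{i_j}$.

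Under the 0-1 loss, a correctly predicted candidate is twice as likely to be dropped as a misclassified one. After the last round, set
$$Z=\sum_{t=1}^m\frac1{2-\widehat{\mathcal E}_t}\in\Big[\frac m2,m\Big],\qquad \omega_t=\frac1{Z(2-\widehat{\mathcal E}_t)},\qquad U=\sum_{t=1}^m\omega_t\widehat{\mathcal E}_t+\frac{\log(1/\delta)}Z .$$
DRAT outputs $U$ and the mixture $\bar f$ of $f_1,\dots,f_m$ with weights $\omega_t$.

**Theorem 1.** *For every algorithm, every distribution, every $m$ and $b$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E_{\mathcal D}(\bar f)\;\le\;U\;\le\;\sum_{t=1}^m\omega_t\widehat{\mathcal E}_t+\frac{2\log(1/\delta)}m .$$

The remainder has order $1/m$ and contains no stability or complexity term. Those quantities act through the tracked errors. If the initial leave-one-out error is too optimistic, the deletions are likely to drive it up.

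The proof rests on one identity. The deletions bias the remaining data, and the following weights undo the bias exactly:
$$\rho_t=\frac{2-\widehat{\mathcal E}_t}{2-\mathcal E_{\mathcal D}(f_t)},\qquad W_t=\rho_1\cdots\rho_t,\qquad W_0=1 .$$

**Lemma 1.** *For $0\le t\le m$ and every nonnegative function $\phi$,*
$$\mathbb E\big[W_t\,\phi(S_t)\big]=\mathbb E_{T\sim\mathcal D^{n-t}}\big[\phi(T)\big].$$

*Proof.* The case $t=0$ is immediate. For $t\ge1$, let $k=n-t+1$. For the analysis, imagine that $g_i$ is trained for every $i\le k$ before the indices are drawn. Candidate $j$ is dropped with probability $(2-\ell_{i_j})/\big(b(2-\widehat{\mathcal E}_t)\big)$. The factor $2-\widehat{\mathcal E}_t$ cancels against the numerator of $\rho_t$. Averaging over the indices gives
$$\psi(s):=\mathbb E\big[\rho_t\phi(S_t)\mid S_{t-1}=s\big]=\frac1k\sum_{i=1}^k\mathbb E\left[\frac{2-\ell(g_i,z_i)}{2-\mathcal E_{\mathcal D}(g_i)}\right]\phi(s^{-i}),$$
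where the remaining expectation is over the randomness of $\mathcal A$.

Now let $s\sim\mathcal D^k$. Then $z_i$ is independent of $(s^{-i},g_i)$, so the ratio has conditional mean one given that pair. Hence $\mathbb E_{\mathcal D^k}\psi=\mathbb E_{\mathcal D^{k-1}}\phi$. Round $t$ depends on earlier rounds only through $S_{t-1}$. By induction,
$$\mathbb E[W_t\phi(S_t)]=\mathbb E[W_{t-1}\psi(S_{t-1})]=\mathbb E_{\mathcal D^k}\psi=\mathbb E_{\mathcal D^{k-1}}\phi.\qquad\square$$

*Proof of Theorem 1.* Taking $\phi=1$ gives $\mathbb EW_m=1$. By Markov's inequality, $W_m\le1/\delta$ with probability at least $1-\delta$. On that event, $\log u\le u-1$ gives
$$-\log\frac1\delta\le\sum_t\log\frac1{\rho_t}\le\sum_t\Big(\frac1{\rho_t}-1\Big)=\sum_t\frac{\widehat{\mathcal E}_t-\mathcal E_{\mathcal D}(f_t)}{2-\widehat{\mathcal E}_t}=Z\Big(\sum_t\omega_t\widehat{\mathcal E}_t-\mathcal E_{\mathcal D}(\bar f)\Big).\tag{1}$$
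Divide by $Z\ge m/2$. $\square$

**Extension to the full-sample classifier.** Consider the 0-1 loss and let $\hat f=\mathcal A(S)$. As in Kääriäinen (2005), the error of $\hat f$ exceeds that of $\bar f$ by at most their disagreement $\sum_t\omega_t\mathbb P_x(f_t(x)\ne\hat f(x))$. Let $\hat d$ be the empirical disagreement on $u$ fresh unlabeled points. By Theorem 1 and Hoeffding's inequality, with probability at least $1-2\delta$,
$$\mathcal E_{\mathcal D}(\hat f)\le U+\hat d+\sqrt{\log(1/\delta)/(2u)} .$$

**Extension to model selection.** Given $M$ pairs of an algorithm and a depth, run DRAT on each at level $\delta/M$ and keep the smallest bound. By a union bound, the result is $\delta$-valid even if some candidates are unstable. In particular, trying every depth that is a power of two adds only $O(\log\log n)$ to $\log(1/\delta)$.

## 4 Tightness of DRAT with Stable Algorithms

We next show that $U$ is small whenever ordinary leave-one-out works. The difficulty is that DRAT trains on biased datasets, while we wish to assume something only about i.i.d. ones.

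Fix a target error $r\in[0,1]$. Draw $T=(z_1,\dots,z_k)\sim\mathcal D^k$, let $g_i=\mathcal A(T^{-i})$, and let $I$ be an independent uniform index. Define
$$\Delta_k=\Big|\frac1k\sum_{i=1}^k\ell(g_i,z_i)-\mathcal E_{\mathcal D}(g_I)\Big|+\big(\mathcal E_{\mathcal D}(g_I)-r\big)_+ .$$
The first term is the estimation error of leave-one-out. The second is the amount by which the algorithm misses the target, and it vanishes for $r=1$. Set
$$\Psi=\max_{n-m<k\le n}\mathbb E\,e^{2m\Delta_k},\qquad \sigma=\max_{n-m<k\le n}\mathbb E\,\Delta_k .$$
DRAT is not given $r$, $\Psi$ or $\sigma$.

**Theorem 2.** *Let $b\ge m$. For every algorithm, distribution and target $r$, the following hold.*

*(a) With probability at least $1-2\delta$,*
$$U\le\min\{\mathcal E_{\mathcal D}(\bar f),r\}+\frac2m\log\frac{6\Psi}{\delta^4}.$$

*(b) If $\alpha\in(0,1)$ and $m\sigma\le\alpha^2/6$, then with probability at least $1-2\alpha$,*
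$$U\le\min\{\mathcal E_{\mathcal D}(\bar f),r\}+\frac2m\log\frac5{\alpha\delta}.$$

An analyst who knew both $\mathcal A$ and $\mathcal D$ could apply the Chernoff method at parameter $2m$ to obtain $\Delta_k\le\frac1{2m}\log(\Psi/\delta)$ with probability $1-\delta$. Part (a) says that DRAT matches this width up to a constant factor, for $\delta\le1/2$, without that knowledge. Part (b) needs only a first moment. The comparison with $r$ shows that the deletions do not spoil the models: error levels reached on i.i.d. data are still certified.

The proof uses two lemmas. Let $\Lambda_t=\frac1k\sum_{i\le k}\ell_i$ be the full leave-one-out error in round $t$, and define
$$D_t=|\Lambda_t-\mathcal E_{\mathcal D}(f_t)|+(\mathcal E_{\mathcal D}(f_t)-r)_+,\qquad \xi_t=\frac{\widehat{\mathcal E}_t-\Lambda_t}{2-\widehat{\mathcal E}_t},\qquad \Xi=\max_{0\le t\le m}\sum_{s=1}^t\xi_s .$$
The first lemma compares round $t$ with the i.i.d. experiment. The second controls the noise from sampling $b$ indices.

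**Lemma 2.** *For every nonnegative $\phi$, we have $\mathbb E[W_{t-1}\phi(D_t)]\le2\,\mathbb E\,\phi(\Delta_{n-t+1})$.*

**Lemma 3.** *If $b\ge m$ and $\alpha\in(0,1)$, then $\Xi\le\frac12+\log(1/\alpha)$ with probability at least $1-\alpha$.*

*Proof sketch of Theorem 2.* Apart from sampling noise, $W_{t-1}$ can be small only if the deviations $D_1,\dots,D_{t-1}$ have already accumulated. While $W_{t-1}$ is not small, Lemma 2 says that $D_t$ is unlikely to be large. Jensen's inequality turns these two facts into a bound on $\sum_tD_t$. The full proof is in Appendix A.

The familiar stability conditions give explicit rates.

**Corollary 1.** *Suppose that $\mathcal A$ is deterministic and that $|\ell(\mathcal A(T),z)-\ell(\mathcal A(T^{-i}),z)|\le\beta/|T|$ for all $T$, $i$ and $z$. Let $m\le n/2$ and $b\ge m$. With probability at least $1-2\delta$,*
$$U\le\mathcal E_{\mathcal D}(\mathcal A(S))+\big(2(1+8\beta)^2+2\beta\big)\frac mn+\frac2m\log\frac{12}{\delta^4}.$$

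For fixed $\beta$ and $m\asymp\sqrt{n\log(1/\delta)}$, the excess is $O(\sqrt{\log(1/\delta)/n})$, the rate of a test set of size $n$. The same accounting for a holdout set gives $m/n+m^{-1/2}$, which is at best of order $n^{-1/3}$.

**Extension to hypothesis stability.** Suppose that $\mathcal A$ is deterministic and symmetric, and that the condition of Corollary 1 holds only in expectation over $T$ and $z$. Lemma 9 of Bousquet & Elisseeff (2002) bounds the mean squared difference between the leave-one-out error and $\mathcal E_{\mathcal D}(\mathcal A(T))$ by $(1/2+3\beta)/k$, where $k=|T|$. For $r=1$, fixed $\beta$ and $m\le n/2$, this gives $\sigma=O(n^{-1/2})$. Take $m$ to be a small multiple of $\sqrt n$. Part (b) then yields $U-\mathcal E_{\mathcal D}(\bar f)=O(\log(2/\delta)/\sqrt n)$ with probability at least $0.9$.

**Comparison with $K$-fold cross-validation.** One round of the same argument applies to ordinary folds. Let $n=Km$ with $K\ge2$, partition the indices into folds $B_1,\dots,B_K$ of size $m$, and let $h_j=\mathcal A(S^{-B_j})$. Set
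$$\eta=\min\Big\{\frac12,\sqrt{\frac{\log K}{2m}}\Big\},\qquad w_j=\prod_{i\in B_j}\big(1-\eta\,\ell(h_j,z_i)\big),\qquad \bar w=\frac1K\sum_jw_j .$$
Choose $J$ with probability proportional to $w_J$. Output $h_J$ and $U_K=\big(1-(\delta\bar w)^{1/m}\big)/\eta$.

**Proposition 1.** *This procedure is $\delta$-valid. If $\mathcal A$ always returns the same model $h$, then with probability at least $1-4/\sqrt K$,*
$$U_K\le\mathcal E_{\mathcal D}(h)+\log(2/\delta)\cdot\max\Big\{\frac2m,\sqrt{\frac2{m\log K}}\Big\}.$$

The gain is only $\sqrt{\log K}$ because the most extreme of $K$ fixed folds deviates by only about $\sqrt{m\log K}$ errors. The next section shows that no other use of these folds does better.

## 5 Lower Bounds and Implications

In this section, the task is binary classification with the 0-1 loss, $\delta\le1/8$, and $L=\log\frac1{4\delta}$. Both lower bounds compare a real problem with randomly labeled data. On such data every classifier has error $1/2$, so a valid procedure reports $U<1/2$ with probability at most $\delta$.

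**Theorem 3.** *Consider any $\delta$-valid leave-$m$-out procedure on a domain of size $4n^2$. There are a constant algorithm $\mathcal A\equiv h$ and a distribution $\mathcal D$ with uniform inputs such that $U\ge\mathcal E_{\mathcal D}(h)+\gamma$ with probability at least $3/8$, where:*

*(a) in general, $\gamma=\frac15\min\big\{1,\ \max\{L/m,\ \sqrt{L/n}\}\big\}$;*

*(b) if the procedure uses $K$ fixed folds, one may also take*
$$\gamma=\frac15\min\Big\{1,\ \frac L{2\sqrt{m\,(L+\log(K+1))}}\Big\}.$$

*Proof sketch.* We construct an algorithm that slightly overfits random labels, yet with substantial probability returns the same classifier on every permitted fold. On that event it looks exactly like a constant algorithm with a real advantage. See Appendix B.

These bounds match those of Section 4. Define the *excess* of a procedure as the $3/4$-quantile of $\min\{U,1\}-\mathcal E_{\mathcal D}(h)$, maximized over distributions and constant algorithms $\mathcal A\equiv h$. For $m\le n/2$, the smallest excess of a $\delta$-valid leave-$m$-out procedure is
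$$\Theta\Big(\min\Big\{1,\ \frac Lm+\sqrt{\frac Ln}\Big\}\Big).$$
The upper bound is Corollary 1 with $\beta=0$ and depth $\min\{m,\lceil\sqrt{nL}\rceil\}$. For procedures restricted to the folds of $K$-fold cross-validation, the smallest excess is
$$\Theta\Big(\min\Big\{1,\ \frac Lm+\frac L{\sqrt{m(L+\log K)}}\Big\}\Big).$$
Here the upper bound is Proposition 1 when $K\ge256$ and $\log K\ge L$, and Hoeffding's inequality on a single fold otherwise.

At fixed confidence, reaching precision $n^{-1/2}$ with polynomially many fixed folds therefore requires withholding $\Omega(n/\log n)$ examples. With adaptive folds, order $\sqrt n$ examples are necessary and sufficient. Unlabeled data does not change these limits, because the inputs in Theorem 3 are uniform.

Our last result shows that tightness cannot be unconditional, even for a rule that knows the algorithm and is not based on resampling.

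**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $2\le m<n$, there are a finite domain and an algorithm $\mathcal A$ such that every rule $S\mapsto(\bar f,U)$ that is valid at level $\delta$ for all distributions has a distribution $\mathcal D$ with*
$$\mathbb E_{T\sim\mathcal D^{n-m}}\,\mathcal E_{\mathcal D}(\mathcal A(T))\le\frac12-c\min\Big\{1,\sqrt{\frac Lm}\Big\}\qquad\text{and}\qquad\mathbb P_{S\sim\mathcal D^n}\Big(U\ge\frac12\Big)\ge\frac12 .$$

Thus the holdout rate is optimal in the worst case over algorithms. The improvement that remains available is to adapt to well-behaved algorithms, as DRAT does.

## 6 Discussion and Connections to Prior Work

**Cross-validation without assumptions.** The closest earlier result is that of Blum, Kalai & Langford (1999). They show that the uniform mixture of the fold classifiers obeys the Hoeffding bound of a single fold. They also introduce progressive validation, which has the same $m^{-1/2}$ rate. With $b=1$, DRAT deletes at random and trains the same models as progressive validation.

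Nachum, Urbanke & Weinberger (2025) exhibit algorithms for which the $K$-fold average has mean squared error $\Omega(K/n)$. Their result concerns that particular estimator on a worst-case algorithm. Theorem 3 concerns every valid use of the folds, and its conclusion holds at a constant algorithm.

**Cross-validation under stability.** Guarantees under stability begin with Rogers & Wagner (1978) and Devroye & Wagner (1979). Later results include Kearns & Ron (1999), Bousquet & Elisseeff (2002), Kale, Kumar & Vassilvitskii (2011), and Bayle et al. (2020). In this line of work, stability is a hypothesis for validity. In ours it affects only the width, and moment bounds for leave-one-out can be inserted into Theorem 2. DRAT does not certify stability or the expected risk of the algorithm, so it is consistent with the impossibility results of Kim & Barber (2023) and Luo & Barber (2024).

**Perturbing the data to obtain guarantees.** We take from Garg et al. (2021) the principle of training on slightly worsened data and tracking the response. They prove validity for empirical risk minimization and for stable linear models, and they need an assumption for other learners. They do not address the cross-validation problem. Certifying an output through its resistance to adverse changes in the data also appears in differential privacy (Dwork & Lei, 2009).

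**Other related work.** Several of our tools are standard. Products of mean-one factors give confidence bounds by betting (Waudby-Smith & Ramdas, 2024), and such products can be averaged over data splits (Wasserman, Ramdas & Balakrishnan, 2020). The weight $W_m$ is a sequential importance-sampling estimate of this average over all deletion orders, in the manner of Rosenbluth & Rosenbluth (1955). Theorem 3 uses the exponential-race, or Gumbel-max, coupling.

Gastpar et al. (2024) rule out tight generalization bounds for certain unstable algorithms by using spurious hypotheses that fit the sample. Theorem 4 uses a related construction, designed to withstand $m$ additional examples. Feldman, Kale, Majid & Talwar (2026) study the estimation of data-dependent probabilities, of which the risk of a fitted model is an instance.

## 7 Conclusion and Future Work

Cross-validation can certify far more than a holdout set from independence alone, provided that its folds are chosen against the learner. In Langford's guiding case, we have determined the optimal bound up to constants, both for ordinary folds and for arbitrary ones. Two questions remain open. We do not know whether Theorem 2 can be achieved with substantially fewer than $m^2$ retrainings. We also do not know whether strongly convex losses, where averaging unstable models lowers their risk, escape the worst-case barrier of Theorem 4.

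# Supplementary Material

We use two standard inequalities.

**Bounded differences (Hoeffding, McDiarmid).** Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then $\mathbb Ee^{s(X-\mathbb EX)}\le\exp(s^2\sum_ic_i^2/8)$ for all real $s$.

**Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

## A Proofs from Section 4

As in Lemma 1, we imagine that all $k$ models $g_i$ of a round are trained before its indices are drawn.

### A.1 Proof of Lemma 2

Condition on $S_{t-1}$ and on $g_1,\dots,g_k$. The weights $2-\ell_i$ lie in $[1,2]$, so each of the $b$ candidates is dropped with probability at most $2/b$. Each candidate equals a given index $i$ with probability $1/k$. Hence $i$ is dropped with probability at most $2/k$.

It follows that $\mathbb E[\phi(D_t)\mid S_{t-1}=s]\le2\,\mathbb E[\phi(\Delta_k)\mid T=s]$. Round $t$ depends on the past only through $S_{t-1}$, so we may multiply by $W_{t-1}$ and apply Lemma 1 at time $t-1$. $\square$

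### A.2 Proof of Lemma 3

Condition on the earlier rounds and on the models $g_1,\dots,g_k$ of round $t$. Put $\zeta=\widehat{\mathcal E}_t-\Lambda_t$ and $a=2-\Lambda_t$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le1/(4b)$. Both $a$ and $a-\zeta$ lie in $[1,2]$, so
$$\xi_t=\frac\zeta{a-\zeta}=\frac\zeta a+\frac{\zeta^2}{a(a-\zeta)}\le\frac\zeta a+\zeta^2,\qquad|\xi_t|\le|\zeta|\le1 .$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{\xi_t}\le1+2\,\mathbb E\zeta^2\le e^{1/(2b)}$. Thus $\exp\big(\sum_{s\le t}\xi_s-t/(2b)\big)$ is a supermartingale. Ville's inequality and $t\le m\le b$ give the claim. $\square$

### A.3 Proof of Theorem 2

Let $G_t=D_1+\dots+D_t$, with $G_0=0$ and $G=G_m$. We have
$$\log\frac1{\rho_t}\le\frac1{\rho_t}-1=\xi_t+\frac{\Lambda_t-\mathcal E_{\mathcal D}(f_t)}{2-\widehat{\mathcal E}_t}\le\xi_t+|\Lambda_t-\mathcal E_{\mathcal D}(f_t)| .\tag{2}$$
Summing over rounds gives
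$$W_t\ge e^{-\Xi-G_t}\qquad\text{for }0\le t\le m.\tag{3}$$
The equalities in (1) hold on every outcome. They show that
$$Z\big(U-\mathcal E_{\mathcal D}(\bar f)\big)=\sum_t(1/\rho_t-1)+\log(1/\delta).$$
Since $Z\omega_t\le1$, we also have $Z(\mathcal E_{\mathcal D}(\bar f)-r)_+\le\sum_t(\mathcal E_{\mathcal D}(f_t)-r)_+$. Add these two relations and use (2), $\Xi\ge0$ and $Z\ge m/2$:
$$U-\min\{\mathcal E_{\mathcal D}(\bar f),r\}\le\frac2m\Big(\Xi+G+\log\frac1\delta\Big).\tag{4}$$

**Part (a).** By (3) and Jensen's inequality,
$$\frac1m\sum_{t=1}^mW_{t-1}e^{2mD_t}\ge e^{-\Xi-G}\cdot\frac1m\sum_{t=1}^me^{2mD_t}\ge e^{-\Xi-G}e^{2G}=e^{G-\Xi}.$$
By Lemma 2, the left side has expectation at most $2\Psi$. So $G\le\Xi+\log(2\Psi/\delta)$ with probability at least $1-\delta$. Combining this with Lemma 3 at $\alpha=\delta$, with probability at least $1-2\delta$,
$$\Xi+G+\log\frac1\delta\le2\Xi+\log\frac{2\Psi}{\delta^2}\le\log\frac{2e\Psi}{\delta^4}.$$
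Substitute into (4) and use $2e<6$.

**Part (b).** By telescoping and (3),
$$e^{-\Xi}(1-e^{-G})=\sum_te^{-\Xi-G_{t-1}}(1-e^{-D_t})\le\sum_tW_{t-1}D_t .$$
By Lemma 2, the right side has expectation at most $2m\sigma$. Markov's inequality gives
$$\mathbb P\Big(G>1,\ \Xi\le\tfrac12+\log\tfrac1\alpha\Big)\le\frac{2\sqrt e\,m\sigma}{(1-e^{-1})\,\alpha}\le\frac{6m\sigma}\alpha\le\alpha .$$
Together with Lemma 3, this shows that $\Xi+G\le\frac32+\log\frac1\alpha$ with probability at least $1-2\alpha$. Substitute into (4) and use $e^{3/2}<5$. $\square$

### A.4 Proof of Corollary 1

Take $r=1$. Fix $n-m<k\le n$ and an index $i$, and let $X=\frac1k\sum_j\ell(g_j,z_j)-\mathcal E_{\mathcal D}(g_i)$. Each $T^{-j}$ has law $\mathcal D^{k-1}$ and is independent of $z_j$, so $\mathbb EX=0$.

Replacing $z_j$ changes its own term in the average by at most $1/k$. It changes the loss of every model other than $g_j$ by at most $2\beta/(k-1)$ at every point. Since $k\ge2$, the total change in $X$ is at most $1/k+4\beta/(k-1)\le(1+8\beta)/k$. Bounded differences at $s=\pm2m$, with $k\ge n/2$, gives
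$$\Psi\le2\exp\big((1+8\beta)^2m^2/n\big).$$
Finally, $f_t=\mathcal A(S_t)$, and each deletion changes the population error by at most $2\beta/n$. Hence $\mathcal E_{\mathcal D}(\bar f)\le\mathcal E_{\mathcal D}(\mathcal A(S))+2\beta m/n$. Apply Theorem 2(a). $\square$

### A.5 Proof of Proposition 1

The model $h_j$ is independent of the examples in $B_j$, so $\mathbb E[w_j\mid h_j]=(1-\eta\mathcal E_{\mathcal D}(h_j))^m$. Therefore
$$\mathbb E\,\frac{\bar w}{(1-\eta\mathcal E_{\mathcal D}(h_J))^m}=\frac1K\sum_j\mathbb E\,\frac{w_j}{(1-\eta\mathcal E_{\mathcal D}(h_j))^m}=1 .$$
By Markov's inequality, $(1-\eta\mathcal E_{\mathcal D}(h_J))^m\ge\delta\bar w$ with probability at least $1-\delta$. This rearranges to $\mathcal E_{\mathcal D}(h_J)\le U_K$.

Now let $\mathcal A\equiv h$ and $p=\mathcal E_{\mathcal D}(h)$. Since $\eta\le1/2$, each factor $(1-\eta\ell(h,z_i))/(1-\eta p)$ has mean one and variance at most $\eta^2$. The variables $w_j/(1-\eta p)^m$ are therefore i.i.d., with mean one and second moment at most $e^{m\eta^2}\le\sqrt K$. By Chebyshev's inequality, $\bar w\ge\frac12(1-\eta p)^m$ with probability at least $1-4/\sqrt K$. On that event,
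$$(\delta\bar w)^{1/m}\ge(\delta/2)^{1/m}(1-\eta p)\ge1-\eta p-\frac{\log(2/\delta)}m ,$$
so $U_K\le p+\log(2/\delta)/(\eta m)$. $\square$

## B Proofs from Section 5

### B.1 Proof of Theorem 3

Let $\mathcal X$ be the domain. Let $\mathcal B$ be the family of index sets that the procedure may omit, including $\emptyset$. If $\mathcal B$ is random, we regard it as part of the procedure's independent randomness. Write $e_T(g)$ for the number of mistakes of $g$ on a dataset $T$, and $e_B(g)$ for its mistakes on the examples of $S$ indexed by $B$. Fix $\eta>0$.

**Two experiments.** Under $\mathbb P_1$, the classifier $h$ is uniform on $\{\pm1\}^{\mathcal X}$ and the algorithm is $\mathcal A\equiv h$. Inputs are uniform, and each label is $h(x)$ flipped independently with probability $p=1/(1+e^\eta)$. Thus
$$\tfrac12-\mathcal E_{\mathcal D}(h)=\tfrac12\tanh(\eta/2)\ge\tfrac15\min\{1,\eta\}.\tag{5}$$

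Under $\mathbb P_0$, inputs and labels are uniform and independent. We draw independent standard exponential variables $X_g$ for $g\in\{\pm1\}^{\mathcal X}$ once, and use the algorithm
$$\mathcal A_X(T)=\arg\min_g\;X_g\,e^{\eta\,e_T(g)} .$$
The procedure is valid for each realization of $X$, so $\mathbb P_0(U<1/2)\le\delta$.

**The chance that all folds agree.** Fix $S$, $\mathcal B$ and $h$. Up to null events, $\mathcal A_X(S^{-B})=h$ for every $B\in\mathcal B$ exactly when $X_g>c_gX_h$ for every $g\ne h$, where
$$c_g=e^{\eta(e_S(h)-e_S(g))}\max_{B\in\mathcal B}e^{\eta(e_B(g)-e_B(h))}.$$
Integrating over $X_h$ and using $c_h=1$, this event has probability $1/\sum_gc_g$. Let $\pi_S$ be the distribution on classifiers with $\pi_S(g)\propto e^{-\eta e_S(g)}$. The probability can then be written as $\pi_S(h)/Q$, where
$$Q=\sum_g\pi_S(g)\max_{B\in\mathcal B}e^{\eta(e_B(g)-e_B(h))}.$$

**Comparing the experiments.** Let $C$ be the event that the $n$ inputs are distinct. Its probability is at least $1-\binom n2/(4n^2)\ge7/8$. For a dataset $S$ with distinct inputs, $\mathbb P_1(S)=\mathbb P_0(S)$, and the conditional law of $h$ given $S$ under $\mathbb P_1$ is $\pi_S$.

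When all permitted calls return $h$, the procedure behaves as it does for $\mathcal A\equiv h$. These events are disjoint for different $h$. With $F=C\cap\{U<1/2\}$, summing over $S$ and $h$ gives
$$\delta\ge\mathbb P_0(U<1/2)\ge\mathbb E_1[\mathbf 1_F/Q].$$
By Cauchy–Schwarz, $\mathbb P_1(F)^2\le\delta\,\mathbb E_1[Q\mathbf 1_C]$. Suppose that
$$\mathbb E_1[Q\mathbf 1_C]\le e^L.\tag{6}$$
Then $\mathbb P_1(F)\le1/2$, and so $\mathbb P_1(U\ge1/2)\ge3/8$. Some fixed $h$ satisfies the same bound. By (5), the theorem then holds with $\gamma=\frac15\min\{1,\eta\}$.

**Part (a).** We always have $Q\le e^{\eta m}$, so (6) holds for $\eta=L/m$.

For the other term, let $\gamma=\frac15\min\{1,\sqrt{L/n}\}$ and fix $\mathcal A\equiv h$. Compare flip probability $\frac12-\gamma$ with flip probability $\frac12$. The likelihood ratio of the sample has second moment $(1+4\gamma^2)^n\le e^L$ under the latter. By Cauchy–Schwarz, $U<1/2$ has probability at most $\sqrt{\delta e^L}=1/2$ under the former. Part (a) follows by taking whichever construction gives the larger $\gamma$.

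**Part (b).** Given distinct inputs, the mistake indicators of $h$ under $\mathbb P_1$ are i.i.d. Bernoulli$(p)$. Given $(S,h)$, so are those of $g\sim\pi_S$. Hence $Y_B=e_B(g)-e_B(h)$ has mean zero and is a signed sum of at most $2m$ independent indicators. It satisfies $\mathbb Ee^{sY_B}\le e^{s^2m/4}$.

Put $\kappa=\log(K+1)$ and $s=\eta+2\sqrt{\kappa/m}$. By Jensen's inequality,
$$\mathbb E_1[Q\mathbf 1_C]\le\mathbb E\,e^{\eta\max_BY_B}\le\big((K+1)e^{s^2m/4}\big)^{\eta/s}\le\exp\Big(\eta\sqrt{m\kappa}+\frac{\eta^2m}4\Big).$$
For $\eta=L/\big(2\sqrt{m(L+\kappa)}\big)$, the exponent is at most $L/2+L/16$. Thus (6) holds. $\square$

### B.2 Proof of Theorem 4

Set
$$q=\frac1{2m},\qquad J=\big\lceil\sqrt{mL}\,\big\rceil,\qquad N=\Big\lceil\frac JL(1-q)^{-n}\Big\rceil .$$
Since $mL\ge2\log2>1$, we have $J\le2\sqrt{mL}$. An input is an array $x=(x_{j,a})\in\{-1,0,1\}^{J\times N}$. We view its coordinates as experts who may abstain, and write $v_{j,a}=y\,x_{j,a}$.

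Under $\mathcal D_0$, the label $y$ is uniform. The $v_{j,a}$ are i.i.d. and independent of $y$, taking each of the values $\pm1$ with probability $q$ and the value $0$ otherwise. By symmetry, $x$ is independent of $y$, so every classifier has error $1/2$.

For $\theta\in\{1,\dots,N\}^J$, let $\mathcal D_\theta$ be $\mathcal D_0$ conditioned on $v_{j,\theta_j}\ne-1$ for every $j$. Thus each row contains one planted expert who is never wrong. An expert *survives* a dataset if it is never wrong on it. The algorithm $\mathcal A$ predicts the sign of the sum of the surviving experts, with ties going to $+1$.

**The certificate fails.** Let $V_j$ count the experts in row $j$ that survive $S$, and put $\mu=N(1-q)^n\ge J/L$. For uniform $\theta$, the likelihood ratio of the mixture of the $\mathcal D_\theta^n$ with respect to $\mathcal D_0^n$ is $\prod_j(V_j/\mu)$.

Under $\mathcal D_0^n$, the $V_j$ are independent binomials with mean $\mu$. The second moment of the ratio is therefore at most $(1+1/\mu)^J\le e^L$. By validity under $\mathcal D_0$ and Cauchy–Schwarz, the mixture gives the event $\{U<1/2\}$ probability at most $\sqrt{\delta e^L}=1/2$. The same bound then holds for some fixed $\theta$.

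**The algorithm learns.** Fix any $\theta$ and train on $T\sim\mathcal D_\theta^{n-m}$. All planted experts survive. The number $R$ of other survivors satisfies
$$\mathbb ER=J(N-1)(1-q)^{n-m}\le\frac{J^2}L(1-q)^{-m}\le\frac{2J^2}L\le8m .$$
On a fresh example, let $P\ge0$ be the sum of $v_{j,a}$ over the planted experts, and let $Y$ be the sum over the other survivors. Given $T$, the variables $P$, $Y$ and $y$ are independent, and $Y$ is symmetric. With $\operatorname{sgn}0=0$,
$$1-2\,\mathcal E_{\mathcal D_\theta}(\mathcal A(T))=\mathbb E\big[\operatorname{sgn}(P+Y)-\operatorname{sgn}Y\mid T\big]\ge\mathbb P(P\ge1)\,\mathbb P(Y=0\mid T).$$
The first factor is at least $1-e^{-Jq}\ge1-e^{-\sqrt{L/m}/2}$. The second is at least $(1-1/m)^R\ge4^{-R/m}$, whose expectation is at least $4^{-8}$ by Jensen's inequality. Hence
$$\mathbb E\,\mathcal E_{\mathcal D_\theta}(\mathcal A(T))\le\frac12-\frac{4^{-8}}2\Big(1-e^{-\sqrt{L/m}/2}\Big)\le\frac12-c\min\Big\{1,\sqrt{\frac Lm}\Big\}$$
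for an absolute constant $c>0$. $\square$
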